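# The Kaczmarz algorithm under arbitrary control: the exact growth rate of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual noise bounds for the cyclic and the randomized Kaczmarz algorithm are polynomial in the size and the condition number of the system. We ask how much noise can be amplified when the rows are used in an arbitrary order and every invertible $d\times d$ subsystem has condition number at most $\kappa$. In dimension $d$ the answer is $R(\kappa)^{d+o(d)}$, where
$$R(\kappa)^2=\frac{(\kappa^2-1)\,\kappa^{2/(\kappa^2-1)}}{2e\log\kappa}$$
is the constant in Specht's reverse arithmetic-geometric mean inequality. More generally, for approximately prescribed singular values, the worst amplification is, to exponential order, the reciprocal of their product. The same rate governs the relaxation method, Hildreth's algorithm, the length of noiseless orbits, and the almost sure limit superior of the randomized Kaczmarz error when a single measurement is wrong.

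*2020 Mathematics Subject Classification.* Primary: 65F10; Secondary: 15A45, 90C25.

*Key words and phrases.* Kaczmarz algorithm, row action method, noise, Specht's ratio, triangular truncation.

## 1. Introduction

Let $A$ be a real $m\times d$ matrix of rank $d$ whose rows $a_i$ are unit vectors, and let $Ax^*=b$. With measurement errors $\epsilon_k$, the Kaczmarz algorithm [**7**] reads
$$\begin{aligned}&\text{Initialize } x^{(0)}\\ &x^{(k+1)}=x^{(k)}+\alpha_k\big(b_{i(k)}+\epsilon_k-\langle a_{i(k)},x^{(k)}\rangle\big)a_{i(k)},\quad k\ge0,\\ &\text{with } 0\le\alpha_k\le1,\quad |\epsilon_k|\le1.\end{aligned}\tag{1.1}$$
The sequence $i(k)$ is the *control*, and a step with $\alpha_k=1$ is a *full step*. A perturbed right-hand side is the case in which $\epsilon_k$ depends only on $i(k)$. We write $w^{(k)}=x^{(k)}-x^*$, $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma$ for the smallest singular value of $A$. Expanding the square shows that
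$$\|w+\alpha(\epsilon-\langle a,w\rangle)a\|^2\le\|w\|^2+\alpha\big(\epsilon^2-\langle a,w\rangle^2\big)\qquad\text{if } 0\le\alpha\le\|a\|^{-2}.\tag{1.2}$$

For the two standard controls, noise does limited harm. Chen [**5**, Theorem 3.2] estimates the error after a noisy cyclic sweep of full steps. Without noise, that estimate multiplies the squared error by at most $m^2/(m^2+\sigma^2)$, and by (1.2) the noise of one sweep adds a vector of norm at most $\sqrt m$. So the error is eventually $O(m^{5/2}/\sigma^2)$. For the randomized algorithm of Strohmer and Vershynin [**16**], the limiting root mean square error is at most $\sqrt m/\sigma$ [**12, 17**].

The survey [**5**] places these two algorithms among many row action methods, run under many controls. It is natural to ask which noise bound holds for all of them at once. We therefore define the *noise gain*
$$\Gamma(A)=\sup\|w^{(k)}\|,$$
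where the supremum is over all $k$ and all runs of (1.1) with $w^{(0)}=0$. By linearity, every run satisfies $\|w^{(k)}\|\le\|w^{(0)}\|+\Gamma(A)$. Since $w^{(k)}$ is affine in each $\alpha_j$ and each $\epsilon_j$ separately, full steps with $\epsilon_j=\pm1$ give the same supremum.

A control may use only the rows of an invertible $d\times d$ submatrix $B$, so all such $B$ must enter a bound for $\Gamma(A)$. Put
$$\kappa(A)=\max_B\operatorname{cond}(B),\qquad \Delta(A)=\min_B|\det B|.$$
The solution of any such noisy subsystem lies within $\kappa(A)\sqrt d$ of $x^*$. Our question is how much farther the iterates can go.

Theorem 3.1 gives the exact exponential rate for every $\kappa>1$. The upper bound is a short quantitative version of the boundedness theorems recalled in Section 2. The main contribution is the matching lower bound. Each new row can multiply the attainable error by the reciprocal of its distance to the span of the earlier rows, but only if the error points in the right direction. A fixed loss in turning the error would change the base of the exponential. We show that an arbitrarily small perturbation of the Gram matrix allows the error to be turned almost without loss. Section 4 applies the result to randomized methods.

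## 2. Projection methods and row action methods without a prescribed order

**2.1. Projections onto affine subspaces.** Aharoni, Duchet and Wajnryb [**1**] proved that projections onto finitely many affine hyperplanes, taken in any order, have bounded orbits. In particular $\Gamma(A)<\infty$. Meshulam [**11**] gave a simpler proof, with explicit estimates, by induction on the dimension. Bauschke and Tung [**3**] extended the theorem to Hilbert space, and Reem and Censor [**14**] treated perturbations and string averaging. Unwinding the recursion in the proof of [**3**, Theorem 4.3] gives a constant $2^{O(m)}\kappa_*^{m(m-1)}$, where $\kappa_*>1$ is a regularity constant of the family. To our knowledge, the true growth rate for a given condition number has not been determined.

**2.2. The relaxation method and Hildreth's algorithm.** For variants of the relaxation method on inconsistent inequalities, boundedness goes back to Block and Levin [**4**], and Amaldi and Hauser [**2**] made it quantitative.

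Consider the relaxation method and Hildreth's algorithm as stated in [**5**, (2.2), (2.5)], with relaxation parameter 1 and arbitrary control, for the inequalities $\langle a_i,x\rangle\le b_i+\epsilon_i$. Each step moves toward the boundary hyperplane without crossing it, so it is a step of (1.1). Conversely, when either method processes two opposite inequalities consecutively, it performs a full Kaczmarz step. Repeating or negating rows does not change $\kappa(A)$. Hence the rate in Theorem 3.1 is also the exact rate for both methods.

**2.3. The length of noiseless orbits.** Güntürk and Thao [**6**] proved that the total length of a noiseless orbit is at most a constant times $\|w^{(0)}\|$, uniformly in the control. For full steps the best constant is $\Gamma(A)$. Indeed, let $P_i$ be the orthogonal projection onto $a_i^\perp$. For a noisy run of full steps from $0$,
$$\langle w^{(n)},y\rangle=\sum_{k<n}\epsilon_k\langle a_{i(k)},P_{i(k+1)}\cdots P_{i(n-1)}y\rangle .$$
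The maximum of the right side over the signs $\epsilon_k$ is the length of the noiseless orbit of $y$ under the reversed control. So Theorem 3.1 also determines the growth of this constant.

## 3. Growth rate of the noise gain

**3.1. Statement of results.** For $\kappa>1$ define $R(\kappa)>1$ by
$$R(\kappa)^2=\max_{0\le p\le1}\frac{1+p(\kappa^2-1)}{\kappa^{2p}}=\frac{(\kappa^2-1)\,\kappa^{2/(\kappa^2-1)}}{2e\log\kappa}.\tag{3.1}$$

**Theorem 3.1.** *For every $\kappa>1$,*
$$\lim_{d\to\infty}\Big(\sup_{\kappa(A)\le\kappa}\Gamma(A)\Big)^{1/d}=R(\kappa).$$
*The supremum may be taken over matrices with $d$ columns and any number of unit rows, or over square matrices only.*

For example, $R(2)\approx1.124$ and $R(10)\approx2.878$. We have $\log R(\kappa)\sim(\kappa-1)^2/4$ as $\kappa\to1$, and $R(\kappa)\sim\kappa/\sqrt{2e\log\kappa}$ as $\kappa\to\infty$. Table 1 compares the bounds, using $\sigma\ge1/\kappa$.

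| Control | Error due to noise of size 1 |
|---|---|
| Cyclic, from [**5**] | $O(m^{5/2}\kappa^2)$ |
| Random, root mean square [**12**] | at most $\sqrt m\,\kappa$ |
| Arbitrary, from [**3**] | at most $2^{O(m)}\kappa_*^{m(m-1)}$ |
| Arbitrary, Theorem 3.1 | worst case equal to $R(\kappa)^{d+o(d)}$ |

TABLE 1. Noise bounds for the Kaczmarz algorithm

Theorem 3.1 is a consequence of the next two results.

**Proposition 3.2.** *Every $A$ satisfies $\Gamma(A)\le d/\Delta(A)$.*

**Theorem 3.3.** *Let $M\ge1$ and $\delta_0>0$, and let $d$ be large enough in terms of $M$ and $\delta_0$. For any $\lambda_1\ge\dots\ge\lambda_d$ in $[1/M,M]$ with mean $1$, there is an invertible $d\times d$ matrix $A$ with unit rows whose singular values satisfy $|\sigma_j^2-\lambda_j|\le\delta_0$ and for which*
$$\Gamma(A)\ge e^{-\delta_0 d}/|\det A|.$$

**3.2. The upper bound.** We follow the idea of induction on dimension in [**11**], in the form of a potential function. The determinant of unit rows also appears in Meany's estimate [**10**] for one noiseless sweep.

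*Proof of Proposition 3.2.* Call a subspace spanned by rows a *flat*. For a flat $V$, let $\Delta_V\le1$ be the least volume of a basis of $V$ consisting of rows, with $\Delta_{\{0\}}=1$. Put $r_V=\dim V/\Delta_V$. If a row $a\notin V$ makes the angle $\theta$ with $V$, and $U=V+\mathbb Ra$, then $\Delta_U\le\Delta_V\sin\theta$. Therefore
$$r_U\ge(r_V+1)/\sin\theta.\tag{3.2}$$
Let $\psi_V(w)=r_V^2+\operatorname{dist}(w,V)^2$ and $\Psi=\max_V\psi_V$. Then $\Psi(w)\ge\|w\|^2$ and $\Psi(0)=(d/\Delta(A))^2$. It suffices to show that a full step does not increase $\Psi$.

Let the step use the row $a$ and end at $w'$, so that $|\langle a,w'\rangle|\le1$. The step leaves $\psi_U$ unchanged whenever $a\in U$. So it is enough to find, for each flat $V\not\ni a$, a flat $U\ni a$ with $\psi_V(w')\le\psi_U(w')$.

Let $y$ be the projection of $w'$ onto $V$. If $\|y\|\ge r_V$, then $\psi_V(w')\le\|w'\|^2\le\psi_{\mathbb Ra}(w')$. Otherwise take $U=V+\mathbb Ra$, and let $z$ be the coordinate of $w'$ along a unit normal to $V$ in $U$. Then $|z|\sin\theta\le1+r_V\cos\theta$, and (3.2) gives
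$$r_V^2+z^2\le\frac{r_V^2+2r_V\cos\theta+1}{\sin^2\theta}\le r_U^2 .$$
Since $\operatorname{dist}(w',V)^2=z^2+\operatorname{dist}(w',U)^2$, we get $\psi_V(w')\le\psi_U(w')$. □

**3.3. The gain from one more row.** Let $A$ be square and invertible, and let $V_n=\operatorname{span}(a_1,\dots,a_n)$. Write
$$a_{n+1}=\cos\theta_n\,u_n+\sin\theta_n\,v_n,\qquad 0<\theta_n\le\pi/2,$$
with unit vectors $u_n\in V_n$ and $v_n\perp V_n$. Then $|\det A|=\prod_{n=1}^{d-1}\sin\theta_n$.

Let $K_n\subset V_n$ be the closed convex hull of the errors that can be reached from $0$ using the first $n$ rows. These sets are symmetric, increase with $n$, and lie in the ball of radius $\Gamma(A)$. Steps are affine maps, so $K_n$ is invariant under steps with the first $n$ rows.

Let $\mathcal T_n$ be the convex hull of all finite products of $P_1,\dots,P_n$, including the identity. It is closed under products. Its members are contractions that preserve $K_n$ and fix $V_n^\perp$ pointwise.

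**Lemma 3.4.** *We have $K_{n+1}\supset K_n+[-Z,Z]v_n$ for some $Z$ with*
$$Z\sin\theta_n\ge1+\max_{y\in K_n}\langle a_{n+1},y\rangle .$$
*In particular, $K_n$ contains the unit ball of $V_n$.*

*Proof.* Let $Z$ be the maximum of $\langle v_n,\cdot\rangle$ on $K_{n+1}$. The powers of $P_n\cdots P_1$ converge to the projection onto $V_n^\perp$, so $Zv_n\in K_{n+1}$. Steps with the first $n$ rows commute with translation by $Zv_n$. Hence $K_n+Zv_n\subset K_{n+1}$, and the inclusion follows by symmetry and convexity.

For $y\in K_n$, apply to $-y+Zv_n$ a full step with row $a_{n+1}$ and noise $1$. The new $v_n$-coordinate is $Z+\sin\theta_n(1+\langle a_{n+1},y\rangle-Z\sin\theta_n)$, and it cannot exceed $Z$. This proves the inequality. The last claim follows by induction from $K_1=[-1,1]a_1$ and $Z\ge1$. □

Call a two-dimensional subspace $\Pi\subset V_n$ an *$\eta$-free plane in $V_n$* if, for all unit vectors $y,y'\in\Pi$, some $T\in\mathcal T_n$ satisfies $\|Ty-y'\|\le\eta$.

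**Lemma 3.5.** *For every $\beta\in(0,1/4)$ there is $\eta\in(0,\beta)$ with the following property. Suppose that $\beta\le\sin\theta_n\le1-\beta$, and that an $\eta$-free plane in $V_n$ contains $u_n$ and a unit vector $h$. If $\rho>0$ and $\operatorname{dist}(\rho h,K_n)\le\beta\rho$, then*
$$\operatorname{dist}(\rho'h,K_{n+1})\le\beta\rho',\qquad\text{where }\rho'=\frac{(1-2\beta)\rho}{\sin\theta_n}.$$

*Proof.* Take $N=\lceil5\beta^{-4}\rceil$ and $\eta=\beta^2/(2N+4)$. We drop the subscript $n$ from $\theta,u,v$, and put $q=\sin\theta\,u-\cos\theta\,v$.

Freeness gives $y\in K_n$ with $\|y-\rho u\|\le(\beta+\eta)\rho$. Then $\langle a_{n+1},y\rangle\ge(1-2\beta)\rho\cos\theta$, so $Z\ge\rho'\cos\theta$ in Lemma 3.4. Thus $y_1=(1-2\beta)y-\rho'\cos\theta\,v$ lies in $K_{n+1}$, and
$$\|y_1-\rho'q\|\le(\beta+\eta)\rho'\sin\theta\le(\beta-\beta^2+\eta)\rho'.\tag{3.3}$$

It remains to carry $q$ back to $h$. Let $u,u'$ be an orthonormal basis of the free plane. Let $Q_s$ rotate that plane by the angle $s$ from $u$ toward $u'$, fixing its orthogonal complement. The arc $x(\phi)=\cos\phi\,q+\sin\phi\,u'$ lies in $a_{n+1}^\perp$. Since $P_{n+1}u=\sin\theta\,q$, we have
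$$\frac{d}{ds}\Big|_{s=0}P_{n+1}Q_sx(\phi)=P_{n+1}(\cos\phi\sin\theta\,u'-\sin\phi\,u)=\sin\theta\;x'(\phi).$$
Taylor's formula gives $\|P_{n+1}Q_sx(\phi)-x(\phi+s\sin\theta)\|\le s^2$.

The vector $x(\phi)$ is a multiple of $v$ plus a vector of norm at most $1$ in the free plane. So $Q_sx(\phi)$ is within $\eta$ of $Tx(\phi)$ for some $T\in\mathcal T_n$. With $s=\pi/(2N\sin\theta)$, we make $N$ such moves from $q=x(0)$ to $u'=x(\pi/2)$, and then one move from $u'$ to $h$. All the maps are contractions, so the errors add. We obtain $T\in\mathcal T_{n+1}$ with
$$\|Tq-h\|\le Ns^2+(N+1)\eta\le\beta^2/2+(N+1)\eta .$$
Together with (3.3), this gives $\|Ty_1-\rho'h\|\le\beta\rho'$. □

**3.4. Turning a vector almost without loss.** Triangular truncation can increase the norm of a matrix by a logarithmic factor [**9**]. Oswald [**13**] used this to make a cyclic sweep slow, and we use it to steer. Turning a vector by a long product of projections is also the idea behind the divergence examples in [**8**]. Here only hyperplanes are available, and the singular values must stay almost unchanged.

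Fix $M\ge1$, $0<\delta\le1/(4M)$, and a positive integer $D$. Let $t_1,\dots,t_d$ be uniform on $[0,1]$ and $\tau_1,\dots,\tau_d$ uniform on $\{0,1\}$, all independent. Define
$$W_{ij}=\frac\delta d(\tau_i-\tau_j)f(t_i-t_j),\qquad f(t)=\sum_{l=1}^D\sin2\pi lt .$$
The matrix $W$ is symmetric and has zero diagonal.

For fixed $D$, the event $\Omega=\{\|W\|\le2\delta\}$ has probability tending to $1$ as $d\to\infty$. To see this, write $F=(f(t_i-t_j)/d)_{ij}=\frac12(YX^T-XY^T)$, where $X_{il}=\sqrt{2/d}\cos2\pi lt_i$ and $Y_{il}=\sqrt{2/d}\sin2\pi lt_i$. By the law of large numbers $X^TX,\,Y^TY\to I$, so $\|F\|\le1+o(1)$. Up to sign, $W/\delta$ consists of the two off-diagonal blocks of $F$ determined by $\tau$. Hence $\|W\|\le\delta\|F\|$.

For $\xi\in\mathbb R^d$ and a positive definite matrix $G$, put $|\xi|_p=(\frac1d\sum_i|\xi_i|^p)^{1/p}$ and $|\xi|_G=(\frac1d\xi^TG\xi)^{1/2}$. Given $t_i$ and $\tau_i$, the entries $W_{ij}$ with $j\ne i$ are independent and centered. Thus every fixed $\xi$ satisfies
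$$\mathbb E|W\xi|_2^2\le\frac Dd\,|\xi|_2^2.\tag{3.4}$$

Let $G_0$ be symmetric with spectrum in $[1/M,M]$, and put $G=G_0+W$. On $\Omega$, the spectrum of $G$ lies in $[1/(2M),2M]$. Let $\tilde a_i$ be the rows of $G^{1/2}$, and let $A$ have the rows $\tilde a_i/\|\tilde a_i\|$.

We identify $\xi$ with the vector $d^{-1/2}\sum_i\xi_i\tilde a_i$, whose Euclidean norm is $|\xi|_G$. Then $V_n$ becomes $\mathbb R^n=\operatorname{span}(e_1,\dots,e_n)$, and $\mathcal T_n$ contains the maps
$$\xi\mapsto\xi-\alpha(G\xi)_ie_i,\qquad i\le n,\quad0\le\alpha\le1/(2M).\tag{3.5}$$

**Lemma 3.6.** *Let $L\ge1$ and $\eta>0$. Let $D$ be large enough in terms of $M,\delta,L,\eta$, and let $d$ be large enough in terms of these and $D$. Fix $G_0$ as above, $n\le d$, and a plane $\Pi\subset\mathbb R^n$ on which $|\xi|_4\le L|\xi|_2$. Then, with probability at least $1-\eta$, the event $\Omega$ holds and $\Pi$ is $\eta$-free in $V_n$.*

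*Proof.* For fixed $\zeta,\zeta'\in\mathbb R^n$ define
$$\mathcal E(\zeta,\zeta')=\mathbb E\Big[1_\Omega\inf_{T\in\mathcal T_n}|T\zeta-\zeta'|_G\Big].$$
Because $\mathcal T_n$ is a convex semigroup of contractions containing the identity, $\mathcal E$ satisfies the triangle inequality, is convex in $\zeta'$, and is at most $\sqrt{2M}\,|\zeta-\zeta'|_2$. Put
$$\Lambda=\frac\delta{4\pi}\sum_{l=1}^D\frac1l,\qquad\Phi(t)=\frac\delta2\int_0^tf=\Lambda-\frac\delta{4\pi}\sum_{l=1}^D\frac{\cos2\pi lt}l .$$
The proof rests on the fact that $\Lambda\to\infty$ as $D\to\infty$, whereas
$$\int_0^1(\Phi-\Lambda)^2\le1.\tag{3.6}$$
In Steps 1 and 2, fix $\zeta\in\Pi$ with $|\zeta|_{G_0}=1$, and put $r=G_0\zeta$. Both $|\zeta|_2$ and $|r|_2$ are at most $\sqrt M$.

*Step 1: elementary directions.* Call $c\in\mathbb R^n$ *$B$-elementary* if $\max_i|c_i|\le B$ and its support splits into two sets $I_0,I_1$, possibly empty, such that
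$$\operatorname{sgn}(c_i)(r_i+g_i)\le-\frac1B\ \text{ on } I_0\cup I_1,\qquad\text{where } g_i=\begin{cases}\ \ \frac1d\sum_{j\in I_0}c_j,&i\in I_1,\\[2pt]-\frac1d\sum_{j\in I_1}c_j,&i\in I_0.\end{cases}$$
We claim that for such $c$, if $D$ is large and then $d$ is large,
$$\mathcal E\Big(\zeta,\zeta+\frac c{2\Lambda}\Big)\le C(M,B)\,\Lambda^{-3/2}.\tag{3.7}$$

Let $S=\{i\in I_0:\tau_i=0\}\cup\{i\in I_1:\tau_i=1\}$ and $c'=c1_S$. Consider the ideal path that starts at $\zeta$, visits the indices $i\in S$ in increasing order of $t_i$, and adds $c_ie_i/\Lambda$ at each visit. Just before $i$ is visited, the current point $\xi$ satisfies $(G\xi)_i=r_i+g_i+\omega_i$, where
$$\omega_i=(W\zeta)_i+\frac1\Lambda\sum_{j:\,t_j<t_i}(G_0)_{ij}c_j'+\Big(\frac1\Lambda\sum_{j:\,t_j<t_i}W_{ij}c_j'-g_i\Big).$$
Set $\omega_i=0$ for $i\notin S$. The first term is controlled by (3.4).

For the second term, condition on $\tau$ and $t_i$. The sum then has mean $t_i\big((G_0c')_i-(G_0)_{ii}c_i'\big)$ and variance at most $M^2B^2$. Its mean square, averaged over $i$, is therefore at most $5M^2B^2$.

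For the third term, let $i\in I_1$, and condition on $t_i$ and on $\tau_i=1$. The sum consists of the independent terms
$$\frac\delta d\,1_{\{\tau_j=0,\ t_j<t_i\}}\,f(t_i-t_j)\,c_j,\qquad j\in I_0 .$$
It has mean $g_i\Phi(t_i)$ and variance at most $D^2B^2/d$. The same mean and variance bound hold for $i\in I_0$ with $\tau_i=0$, where the factor $\tau_i-\tau_j=-1$ supplies the sign in $g_i$.

Using (3.6) and $|g_i|\le B$, we conclude that $\mathbb E|\omega|_2^2\le C(M,B)\Lambda^{-2}$ when $d$ is large in terms of $D$.

Now put $\alpha_i=-c_i/(\Lambda(r_i+g_i))$. Then $0\le\alpha_i\le B^2/\Lambda\le1/(2M)$ for large $D$. The ideal step at $i$ is exactly
$$\xi\mapsto\xi+\alpha_i\big(\omega_i-(G\xi)_i\big)e_i .$$
Let $T'\in\mathcal T_n$ be the product of the steps (3.5) with the same $\alpha_i$, in the same order. The difference between the ideal path and the path of $\zeta$ under these steps starts at $0$ and obeys the last display. On $\Omega$, inequality (1.2) gives
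$$|T'\zeta-\zeta-c'/\Lambda|_G^2\le\frac1d\sum_{i\in S}\alpha_i\omega_i^2\le\frac{B^2}\Lambda|\omega|_2^2 .$$
The right side has expectation $O(\Lambda^{-3})$.

The substitution $(t_i,\tau_i)\mapsto(1-t_i,1-\tau_i)$ preserves the probability law and the matrix $W$, and it replaces $c'$ by $c-c'$. So there is $T''\in\mathcal T_n$ satisfying the same estimate for $c-c'$. The map $(T'+T'')/2$ proves (3.7).

*Step 2: tangent directions.* Let $\zeta,\dot\zeta$ be an orthonormal basis of $\Pi$ for the norm $|\cdot|_{G_0}$, and let $0<\gamma<1$. We claim that there is $C=C(M,L,\gamma)\ge1$ such that, if $D$ is large and then $d$ is large,
$$\mathcal E(\zeta,\zeta+s\dot\zeta)\le s\big(3M\gamma+C\Lambda^{-1/2}\big)\qquad\text{for } 0<s\le\frac1{C\Lambda}.\tag{3.8}$$
In this step, "bounded" means bounded in terms of $M,L,\gamma$. We approximate $\dot\zeta$ by a nonnegative combination of elementary directions.

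Put $c^0=\dot\zeta-\gamma\zeta$. Then $\frac1d\sum_i r_ic_i^0=-\gamma$, $|c^0|_2\le2\sqrt M$ and $|c^0|_4\le2L\sqrt M$. Let $\nu=\gamma/(12\sqrt M)$. For each $i$ in the support of $c^0$, choose a nonzero integer multiple $p_i$ of $\nu$ with
$$\nu\le p_i-\operatorname{sgn}(c_i^0)\,r_i\le3\nu.\tag{3.9}$$

We prune $c^0$ twice. First, set to zero the coordinates with $|c_i^0|>B'$ or $|r_i|>B'$. They form a fraction at most $5M/B'^2$ of all coordinates. By the Cauchy–Schwarz inequality, the removed part has $|\cdot|_2^2$ at most $4L^2M\sqrt{5M}/B'$.

Next, group the remaining support into classes $I$ on which both $p_i=p_I$ and $\operatorname{sgn}(c_i^0)$ are constant. The number of classes is at most a function of $B'$ and $\nu$. Set to zero every class whose mass $\mu_I=\frac1d\sum_{i\in I}|c_i^0|$ is below $\mu_0$. Each such class contributes at most $B'\mu_0$ to $|\cdot|_2^2$.

Choose $B'$ large and then $\mu_0$ small, depending only on $M,L,\gamma$, so that the resulting vector $c$ satisfies $|c-c^0|_2\le\gamma/(2\sqrt M)$. Then $\frac1d\sum_i r_ic_i\le-\gamma/2$, and in particular $c\ne0$. Summing over the surviving classes and using (3.9), we get
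$$\sum_Ip_I\mu_I\le-\gamma/2+3\nu|c|_1\le0.\tag{3.10}$$

For each surviving class put $c^I=c1_I/\mu_I$. The mean of its $d$ coordinates is $\pm1$, according to the sign of the class. From now on $I$ runs over the classes with $p_I>0$, and $J$ over those with $p_J<0$. By (3.9), the following vectors are $B$-elementary for a bounded $B$.

- The vectors $c^J$. Take $I_1=J$ and $I_0=\emptyset$, so that $g=0$.
- The vectors $c^{IJ}=|p_J|c^I+p_Ic^J$. Take $(I_1,I_0)=(I,J)$ if $c$ has opposite signs on $I$ and $J$, and $(I_1,I_0)=(J,I)$ otherwise. In both cases $g_i=-\operatorname{sgn}(c_i)p_i$ on $I\cup J$.

Let $U=\sum_Ip_I\mu_I$ and $U'=\sum_J|p_J|\mu_J$. By (3.10) we have $U\le U'$, and $U'>0$ because $c\neq0$. Comparing coefficients gives
$$c=\sum_{I,J}\frac{\mu_I\mu_J}{U'}\,c^{IJ}+\Big(1-\frac U{U'}\Big)\sum_J\mu_Jc^J .$$
The coefficients are nonnegative. Since $U'\ge\nu\sum_J\mu_J$, their sum is at most $C_0=2\sqrt M(1+1/\nu)$.

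If $2s\Lambda C_0\le1$, then $\zeta+sc$ is a convex combination of $\zeta$ and of points covered by (3.7), the latter having total weight at most $2s\Lambda C_0$. Convexity gives $\mathcal E(\zeta,\zeta+sc)\le Cs\Lambda^{-1/2}$. As $\sqrt{2M}\,|c-\dot\zeta|_2\le3M\gamma$, this proves (3.8).

*Step 3: going around the circle.* Let $\zeta_0,\dots,\zeta_N=\zeta_0$ be equally spaced on the $G_0$-unit circle of $\Pi$, where $N=\lceil2\pi C\Lambda\rceil$. Put $s=2\pi/N$. On $\Omega$, a tangent step of length $s$ from $\zeta_j$ misses $\zeta_{j+1}$ by at most $s^2$ in $|\cdot|_G$. Hence (3.8) gives
$$\sum_{j<N}\mathcal E(\zeta_j,\zeta_{j+1})\le2\pi\big(3M\gamma+C\Lambda^{-1/2}+s\big).$$
This is at most $\eta^2/8$ if $\gamma$ is small and then $D$ is large. By Markov's inequality, for large $d$ the following has probability at least $1-\eta/2$: the event $\Omega$ holds, and each $\zeta_j$ is carried to within $\eta/2$ of any other by some member of $\mathcal T_n$.

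Finally, apply (3.4) to a basis of $\Pi$. It shows that $|\cdot|_G/|\cdot|_{G_0}\to1$ in probability, uniformly on $\Pi\setminus\{0\}$. So, outside an event of probability $\eta/2$, every $G$-unit vector of $\Pi$ is within $\eta/4$ of some $\zeta_j$. Then $\Pi$ is $\eta$-free. All the estimates are uniform in $G_0$, $n$ and $\Pi$. □

**3.5. Proofs of the theorems.**

*Proof of Theorem 3.3.* Choose $\delta,\beta\in(0,1/(4M))$ small in terms of $M$ and $\delta_0$. Take $\eta$ from Lemma 3.5, put $L=2(3/\beta^2)^{1/4}$, and take $D$ from Lemma 3.6 applied with $\eta/2$. These numbers stay fixed as $d\to\infty$.

Let $G_0=O\operatorname{diag}(\lambda_j)O^T$, where $O$ is a Haar distributed orthogonal matrix independent of $W$. Construct $A$ as in Section 3.4. On $\Omega$ we have $\sin\theta_n\ge1/(2M)\ge\beta$ for all $n$.

Put $n_0=\lceil\beta d\rceil$ and $\xi^*=e_1+\dots+e_{n_0}$. Let $h\in V_{n_0}$ be the unit vector in the direction represented by $\xi^*$. Call $n\in[n_0,d-1]$ *bad* if $\Omega$ holds, $\sin\theta_n\le1-\beta$, and no $\eta$-free plane in $V_n$ contains both $h$ and $u_n$. We claim that for large $d$, uniformly in $n$,
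$$\Pr(n\text{ is bad})\le4\beta.\tag{3.11}$$

Let $\xi^n$ be the $G_0$-orthogonal projection of $\sqrt d\,e_{n+1}$ onto $\mathbb R^n$. The law of $G_0$ is invariant under conjugation by orthogonal maps of $\mathbb R^n$, so the law of $\xi^n$ is rotation invariant. Thus $\xi^n$ is a nonnegative multiple of a vector $\xi$ that is uniform on $\{\xi\in\mathbb R^n:|\xi|_2=1\}$ and independent of $W$. (If $\xi^n=0$, choose $\xi$ independently.)

We have $\mathbb E|\xi|_4^4\le3d/n\le3/\beta$ and $|\xi^*|_4^4\le|\xi^*|_2^4/\beta$. The cosine of the angle between $\xi$ and $\xi^*$, for the standard inner product, has mean square $1/n$. So, with probability at least $1-2\beta$, we have $|\xi|_4^4\le3/\beta^2$ and this cosine is at most $1/2$ in absolute value. In that case $|\cdot|_4\le L|\cdot|_2$ on $\Pi=\operatorname{span}(\xi,\xi^*)$. Lemma 3.6, applied conditionally on $G_0$ and $\xi$, shows that $\Pi$ is $(\eta/2)$-free outside a further event of probability at most $\beta$.

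Now let $\tilde\xi^n$ be the $G$-orthogonal projection of $\sqrt d\,e_{n+1}$ onto $\mathbb R^n$. It represents $\|\tilde a_{n+1}\|\cos\theta_n\,u_n$. The first $n$ coordinates of $G(\tilde\xi^n-\xi^n)$ and of $W(\sqrt d\,e_{n+1}-\xi^n)$ agree. Hence, on $\Omega$,
$$|\tilde\xi^n-\xi^n|_2\le2M\,\big|W(\sqrt d\,e_{n+1}-\xi^n)\big|_2 .$$
The right side tends to $0$ in probability by (3.4), because $|\sqrt d\,e_{n+1}-\xi^n|_2\le M$.

If $\sin\theta_n\le1-\beta$, then $|\tilde\xi^n|_G^2\ge\beta/(2M)$, so the directions of $u_n$ and $\xi$ differ by $o(1)$. The angle between $\xi$ and $\xi^*$ is bounded away from $0$ and $\pi$. So, outside one more event of probability at most $\beta$, the unit circles of $\operatorname{span}(h,u_n)$ and of $\Pi$ are within Hausdorff distance $\eta/4$. Since the members of $\mathcal T_n$ are contractions, $\operatorname{span}(h,u_n)$ is then $\eta$-free. This proves (3.11).

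By Markov's inequality, with probability at least $1/2$ there are at most $8\beta d$ bad indices. Each $G_{ii}=(G_0)_{ii}$ has mean $1$ and is a $2M$-Lipschitz function of a uniform unit vector. Concentration on the sphere gives $\max_i|G_{ii}-1|\le\delta$ with probability tending to $1$. Fix an outcome in $\Omega$ with both properties. The matrix $AA^T$ is $G$ rescaled to have unit diagonal, so its eigenvalues differ from the $\lambda_j$ by $O(M\delta)$. This is at most $\delta_0$ for small $\delta$.

By Lemma 3.4, $h\in K_{n_0}$. Start with $\rho=1$ and go through $n=n_0,\dots,d-1$, maintaining $\operatorname{dist}(\rho h,K_n)\le\beta\rho$. If $n$ is not bad and $\sin\theta_n\le1-\beta$, Lemma 3.5 multiplies $\rho$ by $(1-2\beta)/\sin\theta_n$. Otherwise we keep $\rho$.

Consider the factors $(1-2\beta)/\sin\theta_n$ that we did not collect. Such a factor is below $1$ if $\sin\theta_n>1-\beta$. It is at most $2M$ if $n$ is bad or $n<n_0$, and there are at most $9\beta d$ such indices. Therefore
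$$\Gamma(A)\ge(1-\beta)\rho\ge\frac{(1-2\beta)^d\,(2M)^{-9\beta d}}{\prod_{n<d}\sin\theta_n}\ge\frac{e^{-\delta_0d}}{|\det A|}$$
for small $\beta$. □

*Proof of Theorem 3.1.* We recall Specht's inequality [**15**]. If numbers in $[1,\kappa^2]$ have arithmetic mean $1+p(\kappa^2-1)$, then by concavity of the logarithm their geometric mean is at least $\kappa^{2p}$. By (3.1), the ratio of the two means is at most $R(\kappa)^2$. This bound is approached as $d\to\infty$ by $\lfloor pd\rfloor$ copies of $\kappa^2$ and $d-\lfloor pd\rfloor$ copies of $1$, where $p$ is the maximizer in (3.1).

Suppose $\kappa(A)\le\kappa$, and let $B$ be an invertible $d\times d$ submatrix. The eigenvalues of $BB^T$ have mean $1$, and any two have ratio at most $\kappa^2$. Hence $|\det B|\ge R(\kappa)^{-d}$, and Proposition 3.2 gives $\Gamma(A)\le d\,R(\kappa)^d$.

Conversely, let $1<\kappa'<\kappa$. Apply Theorem 3.3 with $M=\kappa'^2$ to the extremal numbers for $\kappa'$, rescaled to have mean $1$. For small $\delta_0$, the resulting square matrices have condition number at most $\kappa$ and satisfy $|\det A|^2\le(1+M\delta_0)^d\prod_j\lambda_j$. Thus
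$$\liminf_{d\to\infty}\Gamma(A)^{1/d}\ge e^{-\delta_0}(1+M\delta_0)^{-1/2}R(\kappa').$$
Let $\delta_0\to0$ and then $\kappa'\to\kappa$. □

## 4. Consequence for stochastic gradient descent

Take $\alpha_k=\alpha\in(0,1]$ in (1.1), and draw the indices $i(k)$ independently and uniformly. This is stochastic gradient descent for least squares with a constant learning rate, and $\alpha=1$ is the randomized Kaczmarz algorithm; see [**5**, Section 4.2]. A random control eventually follows every finite pattern. So the rate $R(\kappa)$ appears without an adversary and with a fixed right-hand side.

**Corollary 4.1.** *For every $\kappa>1$ there are $(d+1)\times d$ systems with unit rows and $\kappa(A)\le\kappa$, in which one measurement is wrong by $1$ and all the others are exact, with the following property. For every $\alpha\in(0,1]$ and every starting point,*
$$\limsup_{k\to\infty}\mathbb E\|x^{(k)}-x^*\|^2\le\kappa^2,\qquad\text{but}\qquad\limsup_{k\to\infty}\|x^{(k)}-x^*\|=R(\kappa)^{d+o(d)}\quad\text{almost surely}.$$
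*The term $o(d)$ is uniform in $\alpha$ and in the starting point.*

*Proof.* By Theorem 3.1 there are square matrices $B$ with unit rows, $\operatorname{cond}(B)\le\kappa$, and $\Gamma=\Gamma(B)=R(\kappa)^{d+o(d)}$. Choose a run of full steps with noise $\pm1$ that leads from $0$ to a vector $v$ with $\|v\|>\Gamma/2$. By linearity $v=\sum_{i=1}^d(v_i^+-v_i^-)$. Here $v_i^\pm$ is the endpoint when the noise is replaced by $1$ at the steps that use row $i$ with noise $\pm1$, and by $0$ at all other steps. One of these $2d$ vectors has norm greater than $\Gamma/(4d)$. Form $A$ by appending to $B$ a copy of the corresponding row, with measurement error $1$.

Repeating a relaxed step approximates a full step as closely as we wish. So the new system has two finite controls of equal length that act on the error as $w\mapsto Tw$ and $w\mapsto Tw+v'$, with $\|v'\|>\Gamma/(4d)$. They differ only in which copy of the repeated row they use. Whatever $w$ is, one of them ends at norm greater than $\Gamma/(8d)$.

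Each consecutive block of steps follows that control with a fixed positive conditional probability. Hence $\limsup\|w^{(k)}\|\ge\Gamma/(8d)$ almost surely.

By (1.2), the norm of the noiseless part of the error is nonincreasing and tends to $0$ in mean square, hence almost surely. So $\limsup\|w^{(k)}\|\le\Gamma$. Finally, (1.2) gives
$$\mathbb E\|w^{(k+1)}\|^2\le\Big(1-\frac{\alpha\sigma^2}{d+1}\Big)\mathbb E\|w^{(k)}\|^2+\frac\alpha{d+1},$$
and the mean square bound follows from $\sigma\ge1/\kappa$. □

These excursions are rare, as the mean square bound shows. They are also slow: by (1.2), an error of size $\rho$ takes at least $\rho^2$ steps to build up from $0$. Our results concern worst-case matrices and relaxation parameters at most $1$. We do not know the rate for the unperturbed random Gram matrix $G_0$, or for over-relaxed steps.
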